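# On the Loss of In-Between Uncertainty at the ELBO Optimum in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian neural networks (BNNs) are often overconfident between clusters of data. This is usually blamed on the approximating family, and the usual remedies are to allow correlations between weights or to add a second hidden layer. Both remedies give families that can represent the missing uncertainty. We prove that maximising the evidence lower bound (ELBO) discards it anyway. Fix a ReLU network of any width that can fit the data, and let the noise variance $1/\beta$ tend to zero. At every global optimum, the predictive variance then vanishes uniformly on the convex hull of the inputs, at rate $(\log\beta)^{-1+o(1)}$. This holds for almost every dataset, both for full-covariance Gaussian inference with one hidden layer and for mean-field inference with two. In sufficiently wide networks, the exact posterior variance stays bounded away from zero at every unobserved input. The mean-field result is sharp: the exponent in the rate cannot be improved, and with three hidden layers the optimum can retain in-between uncertainty.

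## 1 Introduction

A regression model should be uncertain in the gaps between its observations. Foong et al. [1] showed that variational BNNs often lack this *in-between uncertainty*, and separated two possible causes. The family may contain no good approximation, violating their **Criterion 1**. Or the method may pass over the good approximations that the family contains, violating their **Criterion 2**.

They proved that mean-field ReLU networks fail the first criterion with one hidden layer, and that two hidden layers can express any continuous mean and variance. In their experiments the deeper networks remained overconfident, even when initialised at a good approximation. This leaves open the question that matters to a user of these methods: *once the family can represent in-between uncertainty, does the ELBO select it?*

We answer this question for finite networks in the low-noise limit. Our findings are:

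1. **Correlations do not suffice.** With one hidden layer, the best approximation among *all* Gaussian distributions loses its variance on the whole convex hull of the data (Section 3). The pathology therefore occurs without any factorisation assumption.
2. **A second hidden layer does not suffice.** The same collapse occurs for mean-field inference at the depth used in the universality theorem of [1] (Section 4).
3. **The depth threshold for mean-field inference is exactly three.** We give a three-hidden-layer network and a dataset for which every optimum retains in-between uncertainty (Section 5).

All three results concern global optima, so they do not depend on the optimiser or its initialisation.

## 2 Background

Fix data $(x_n,y_n)_{n=1}^N$ with $x_n\in\mathbb R^D$, and let $\mathcal H$ be the convex hull of the inputs. We consider a fully-connected network with biases, activation $\psi(a)=\max(0,a)$ and parameters $\theta\in\mathbb R^P$. Its output is
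$$f(x)=b+\sum_j v_j\psi(z_j(x)),$$
where the $z_j$ are the pre-activations of the last hidden layer. Let $\ell(\theta)=\sum_n(f(x_n)-y_n)^2$. The data are *realisable* if $\ell$ has a zero.

The parameters have independent priors $\mathcal N(0,\tau_p^2)$ with arbitrary fixed $\tau_p>0$. The likelihood is Gaussian with variance $1/\beta$.

### 2.1 Approximating Families

Up to a constant, the negative ELBO of $q=\mathcal N(\mu,\Sigma)$ is
$$F(q)=\frac\beta2\,\mathbb E_q\ell+\sum_p\frac{\mathbb E_q\theta_p^2}{2\tau_p^2}-\frac12\log\det\Sigma .\tag{1}$$
The covariance is unrestricted in $\mathcal Q_{\rm full}$ and diagonal in $\mathcal Q_{\rm FFG}$. In $\mathcal Q_{\rm last}$ it is diagonal except for one unrestricted block on the output layer. An *optimum* is a global minimiser of $F$ over the chosen family. Optima exist because $F$ has compact sublevel sets.

### 2.2 The Exact Posterior Predictive

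Our reference is exact inference in the same finite network.

**Proposition 1.** *Suppose the inputs are distinct and every hidden layer has width at least $N$. Then every $y$ is realisable. For Lebesgue-almost every $y$ and every $x\notin\{x_1,\dots,x_N\}$, the exact posterior satisfies $\liminf_{\beta\to\infty}\operatorname{Var}[f(x)]>0$.*

The proof is in Appendix F.

## 3 Single-Hidden Layer Networks

With one hidden layer, $\mathcal Q_{\rm full}$ can represent in-between uncertainty. It suffices to make the hidden layer nearly deterministic and perform Bayesian linear regression in the output layer. The ELBO prefers a different solution.

**Theorem 1 (Full covariance).** *Fix the inputs and a one-hidden-layer network of any width. There is a finite union $\mathcal Y$ of hyperplanes in $\mathbb R^N$ with the following property. For every realisable $y\notin\mathcal Y$ there is a constant $C$ such that, for all large $\beta$, every optimum $q\in\mathcal Q_{\rm full}$ satisfies*
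$$\sup_{x\in\mathcal H}\operatorname{Var}_q[f(x)]\le\frac{(\log\log\beta)^C}{\log\beta}.\tag{2}$$

### 3.1 Intuition for Theorem 1

For large $\beta$, minimising (1) amounts to finding the largest ellipsoid inside $\{\ell\le1/\beta\}$. Suppose a unit switches between active and inactive at a training input within this ellipsoid. Other units must then cancel its kink. For generic targets, this cancellation is one more constraint on the parameters, and a dimension count shows that it always costs volume.

The optimum therefore uses a single activation pattern on the data, with probability at least $1-\beta^{-c}$. A Gaussian pre-activation of moderate size can keep its sign this reliably only if its variance is at most about $1/\log\beta$. Appendix B gives the proof.

## 4 Deeper Networks

**Theorem 2 (Two hidden layers).** *Consider a two-hidden-layer network of any widths. Suppose the data are realisable, the targets are not all equal, and no input has a zero coordinate. Then there is a constant $C$ such that, for all large $\beta$, every optimum in $\mathcal Q_{\rm FFG}$ satisfies (2). The same holds for $\mathcal Q_{\rm last}$.*

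When Proposition 1 also applies, Theorems 1 and 2 show that the ratio of exact to approximate variance diverges at every unobserved point of $\mathcal H$.

**Remark 1.** Large $\beta$ also describes a small weight on the KL term, or many noisy observations at each input. In the latter case the sample means vary with $\beta$, and both theorems hold almost surely (Appendix F).

### 4.1 Proof Sketch of Theorem 2

The construction in [1] creates in-between uncertainty with a second-layer unit that is inactive on the data, active in the gaps, and has a random output weight. Such a unit receives non-negative inputs. Setting its positive mean weights to zero keeps it inactive on the data and lowers the prior penalty. At the optimum, it is therefore nearly inactive in the gaps too.

Two other sources of variance remain. Noise in the second-layer weights is controlled by convexity. A noisy first-layer unit is sometimes inactive at each input, so the network must fit the data without it. The ELBO then forces its outgoing weights to be noisy, which spoils the fit. Appendix C gives the proof.

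## 5 Case Study: Binary Targets

Two examples with targets in $\{0,1\}$ show that Theorem 2 is sharp.

**Theorem 3 (Sharpness).** *For each architecture below there is a dataset satisfying the data assumptions of Theorem 2, and for each prior a constant $c>0$, such that the stated bound holds at every optimum in $\mathcal Q_{\rm FFG}$ for all large $\beta$.*

1. *With hidden widths $(1,1)$: $\ \sup_{x\in\mathcal H}\operatorname{Var}_q[f(x)]\ge c/\log\beta$.*
2. *With hidden widths $(2,2,1)$: $\ \sup_{x\in\mathcal H}\operatorname{Var}_q[f(x)]\ge c$.*

In the second example, two second-layer weights stay random. At some training inputs they multiply a zero activation. At the others, their effect is blocked by the inactive third-layer unit. In between, neither mechanism hides them. The proof is in Appendix D.

## 6 Related Work

The closest work is [1] and its precursor [2], which traced the shallow pathology to missing dependencies between weights. We reuse their convexity argument in one step of Theorem 2. Farquhar et al. [3] argued that depth removes the need for correlations. These papers give theorems about what a family contains, and study the selected member empirically.

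Results on the optimum itself have mainly concerned infinite width or linear models. Coker et al. [4] proved that mean-field networks with odd Lipschitz activations revert to the prior as the width grows. Zhang and Randrianarisoa [5] determined the effect of tempering on wide shallow linear networks. Odgers et al. [6] compared mean-field and exact predictive variances in linear regression. None of these results describes a finite ReLU network between its training inputs.

Trippe and Turner [7] observed that variational training prunes units, and Lemma 4 is a quantitative relative of that effect. Measuring a solution by the largest low-loss box around it goes back to Hochreiter and Schmidhuber [8]. Our exponent $\lambda$ is an analogue, for ellipsoids, of Watanabe's learning coefficient [9]. Nagayasu and Watanabe [10] used the fact that spare ReLU units can be switched off cheaply to bound the exact free energy.

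## 7 Conclusions

At the smallest depth where each family can represent in-between uncertainty, both full-covariance and mean-field inference discard it. In these settings the failure lies in Criterion 2.

Our results are asymptotic, and their constants depend on the architecture, prior and data. The rate is slow, so some in-between uncertainty may remain at moderate noise. We do not treat Monte Carlo dropout. It remains open whether the behaviour in Theorem 3(2) occurs for typical data, and what full-covariance inference does in deeper networks.

## Appendix A: Preliminary Lemmas

Write $t=\log\beta$ and $R=\log t$, and take $\beta$ large. Positive constants $c,C$ depend only on the architecture, prior and data, and may change between lines. The data are realisable, $\mathcal Q$ is any of our three families, and $q=\mathcal N(\mu,\Sigma)$ is an optimum.

Set $\|\delta\|_\Sigma^2=\delta^\top\Sigma^{-1}\delta$ and write $\theta=\mu+\Sigma^{1/2}\xi$. A *residual* is a value $f(x_n)-y_n$. We use three published facts.

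- **(F1)** [11] A finite supremum or infimum over a semialgebraic family is semialgebraic. A semialgebraic function of two variables satisfies a non-trivial polynomial equation and is continuous off the zero set of a non-zero polynomial. A positive semialgebraic function of $r$ is at least $r^{-C}$ for large $r$.
- **(F2)** [12] Within the unit ball, the $\varepsilon$-neighbourhood of the zero set of a non-zero polynomial has volume $O(\varepsilon)$. The constant depends only on the degree and dimension.
- **(F3)** [13] For a non-zero quadratic polynomial $p$ of a non-degenerate Gaussian vector, $\Pr(|p|\le\varepsilon\|p\|_{L^2})\le C\sqrt\varepsilon$.

Let $\operatorname{vol}(\eta,r)$ be the supremum of $\det\Sigma'$ over those $\mathcal N(\mu',\Sigma')\in\mathcal Q$ whose ellipsoid $\{\|\theta-\mu'\|_{\Sigma'}\le1\}$ lies in $\{\ell\le\eta,\ \|\theta\|\le r\}$. The next four lemmas are proved in Appendix E.

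**Lemma 1.** *There is $\lambda\ge0$ such that $r^{-C}\eta^\lambda\le\operatorname{vol}(\eta,r)\le r^C\eta^\lambda$ for all large $r$ and all $0<\eta\le r^{-C}$.*

**Lemma 2.** *(a) Let $t\le G\le\beta^c$. If $q'=\mathcal N(\mu',\Sigma')\in\mathcal Q$ has $\|\mu'\|,\|\Sigma'\|,\beta\mathbb E_{q'}\ell\le G$, then $\det\Sigma'\le G^C\beta^{-\lambda}$.*

*(b) The optimum satisfies $\mathbb E\|\theta\|^2+\beta\mathbb E\ell\le CR$ and $\det\Sigma\ge t^{-C}\beta^{-\lambda}$.*

**Lemma 3.** *If $\|\xi\|^2\le3t$ and some residual at $\xi$ has size at least $a\in(0,1]$, then $\|\xi\|^2\ge2t-C\log(t/a)$. In particular, all residuals have size at most $\beta^{-c}$ on $\{\|\xi\|^2\le t\}$.*

**Lemma 4 (Pruning).** *Fix a hidden unit. Obtain $q_0$ by conditioning $q$ on the unit's outgoing weights being zero, and optionally dividing the covariance by $t$. Suppose the norm of the mean of $q_0$ and $\beta\mathbb E_{q_0}\ell$ are at most $G$, where $t\le G\le\beta^c$. Then under $q$ each outgoing weight has variance at least $G^{-C}$. The same lower bound holds for the conditional variance of the unit's bias given all other parameters.*

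By Lemma 2(b), each fixed moment of a parameter, or of a pre-activation on $\mathcal H$, is at most $R^C$. Also $\operatorname{Var}[f(x_1)]\le CR/\beta$ and $b=f(x_1)-\sum_jv_j\psi(z_j(x_1))$. To prove (2), it therefore suffices to show
$$\operatorname{Var}[v_j\psi(z_j(x))]\le R^C/t\qquad\text{for all }j\text{ and all }x\in\mathcal H.\tag{3}$$

## Appendix B: Proof of Theorem 1

### B.1 Cells and Generic Targets

Write $\tilde x=(x,1)$ and $z_j(x)=w_j\cdot\tilde x$. A *cell* consists of a set $J$ of units, signs $s_j$, and a pattern $S\in\{0,1\}^{N\times J}$ such that the cone
$$\mathcal C=\{u=((u_j)_{j\in J},b):\ s_j(2S_{nj}-1)\,u_j\cdot\tilde x_n\ge0\text{ for all }n,j\}$$
has non-empty interior. Here $u_j$ represents $v_jw_j$ and $s_j$ is the sign of $v_j$. Define
$$(Au)_n=b+\sum_{j\in J}S_{nj}\,u_j\cdot\tilde x_n,\qquad Z=\ker A,\qquad \alpha\odot u=((\alpha_ju_j)_{j},0).$$
Products of vectors in $\mathbb R^J$ are taken coordinatewise. A *switch* is a non-zero functional $\varphi(u)=\sum_j\epsilon_ju_j\cdot\tilde x_n$ with $\epsilon_j\in\{-1,0,1\}$.

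There are finitely many cells and switches. Let $\mathcal Y$ contain the boundary in $\mathbb R^N$ of every polyhedral cone $A\mathcal C$. Whenever $A$ is onto and a switch has the form $\gamma^\top A$, let it also contain the hyperplane $\gamma^\perp$. If $u\in\mathcal C$ and $Au=y\notin\mathcal Y$, then:

- **(G1)** $A$ is onto, and $y$ is the image of an interior point of $\mathcal C$.
- **(G2)** No switch with $\varphi(u)=0$ vanishes identically on $Z$.

For (G1) we used that a surjective linear map sends the non-empty interior of a convex set onto the interior of its image.

**Lemma 5.** *Suppose $y\in A\mathcal C\setminus\mathcal Y$. If subspaces $K\subseteq Z$ and $V\subseteq\mathbb R^J$ satisfy $A(\alpha\odot k)=0$ for all $\alpha\in V$ and $k\in K$, then*
$$2\lambda\le2N+2|J|+\dim(Z/K)-\dim V.$$

*Proof.* Take an interior point $u$ with $Au=y$. Introduce affine coordinates $(\alpha,k)$ by
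$$v_j=s_j(1+\alpha_j),\qquad w_j=s_j(u_j+k_j-\alpha_ju_j),$$
where the last coordinate of $k$ perturbs $b$. Near the origin of these coordinates, the residual vector is
$$Ak+A(\alpha\odot k)-A(\alpha^2\odot u).\tag{4}$$
Choose an ellipsoid with the following radii, all multiplied by a small constant:

- radius $1$ along $K$;
- radius $\beta^{-1/4}$ along $V$ and along a complement of $K$ in $Z$;
- radius $\beta^{-1/2}$ along complements of $V$ and of $Z$.

Centre each unit outside $J$ at zero weights and bias $-1$, with a small constant radius. Then $\ell\le1/\beta$ on the ellipsoid. Since $Z$ has codimension $N$, Lemma 1 gives the claim. ∎

### B.2 The Optimum Uses One Activation Pattern

**Lemma 6.** *There is a pattern $S$, depending on $q$, such that $\Pr(\mathbf 1\{z_j(x_n)>0\}\ne S_{nj})\le\beta^{-c}$ for all $n,j$.*

*Proof.* Let $S$ be a most probable pattern of the whole hidden layer. If the lemma fails, there is a sequence $\beta\to\infty$ along which some other pattern $S'$ has probability $\beta^{-o(1)}$. We pass to subsequences freely, so that all discrete choices are constant.

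**Step 1: small polynomials.** Let $p_n=b+\sum_jS_{nj}v_jz_j(x_n)-y_n$. Define $p'$ similarly from a row $n_0$ in which $S'$ differs from $S$. Each of these polynomials equals a residual on an event of some probability $\pi\ge\beta^{-o(1)}$. Markov's inequality and (F3) give
$$\|p\|_{L^2(q)}^2\le C\pi^{-5}\,\mathbb E\ell\le\beta^{-1+o(1)}.\tag{5}$$

Since $S$ has probability at least $c$, there is a point $\theta^*$ with pattern $S$, with $\|\theta^*-\mu\|_\Sigma\le C$ and with $|v_j^*|\ge c\|v_j\|_{L^2}$ for every $j$. By equivalence of norms on quadratics in $\xi$, each polynomial above satisfies
$$|p(\theta^*)|,\quad\frac{|dp(\theta^*)\delta|}{\|\delta\|_\Sigma},\quad\frac{|d^2p(\delta,\delta')|}{\|\delta\|_\Sigma\|\delta'\|_\Sigma}\ \le\ \beta^{-1/2+o(1)}.\tag{6}$$

We may assume that each unit has either $|v_j^*|=\beta^{o(1)}$ or $|v_j^*|\le\beta^{-c}$. Call these two sets $J$ and $T$. Together with $S$ and the signs of $v^*$, the set $J$ defines a cell. The point $u^*=((v_j^*w_j^*)_{j\in J},b^*)$ lies in $\mathcal C$ and has norm at most $t$.

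If $T=\emptyset$, let $\varphi$ be the switch given by $p'-p_{n_0}$, and set $\iota=1$. Otherwise set $\varphi=0$ and $\iota=0$.

**Step 2: two subspaces.** Perturb only $b$ and the units in $J$. Use the coordinates $\alpha_j=\delta v_j/v_j^*$ and $k_j=v_j^*\delta w_j+w_j^*\delta v_j$, with $\delta b$ as the last coordinate of $k$. This change of coordinates and its inverse have norm $\beta^{o(1)}$. As in (4), the vector $(p_n)$ has first derivative $Ak$ and second derivative $Q_{u^*}$, where
$$Q_u\big((\alpha,k),(\alpha',k')\big)=A(\alpha\odot k'+\alpha'\odot k-2\alpha\alpha'\odot u).$$

On these perturbations, $\|\cdot\|_\Sigma$ is the norm defined by the conditional covariance given the parameters of $T$. Write the eigenvalues of that covariance, in the new coordinates, as $\beta^{-a_i+o(1)}$. Lemma 2(b) gives $a_i\ge0$ and $\sum_ia_i\le\lambda$. The last inequality is strict if $T\ne\emptyset$, because then the covariance of the parameters of $T$ has determinant at most $\beta^{-c}$.

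Since
$$\int_0^{1/2}\big(\#\{i:a_i>s\}+\#\{i:a_i>1-s\}\big)\,ds\le\sum_ia_i,$$
the integrand is at most $2\sum_i a_i$ at some $s\in(0,\frac12)$ different from every $a_i$ and $1-a_i$. Let $W\subseteq W'$ be the spans of the eigenvectors with $a_i<s$ and with $a_i<1-s$, respectively. Then
$$\operatorname{codim}W+\operatorname{codim}W'\le2\lambda,\quad\text{with strict inequality if }\iota=0.\tag{7}$$

By (6), the following equations hold at $u=u^*$ with error at most $\beta^{-c}$, when tested on orthonormal bases:
$$Au=y,\qquad\varphi(u)=0,\qquad Ak=0\text{ and }\varphi(k)=0\text{ on }W',\qquad Q_u(W,W')=0.\tag{8}$$
Consider the least error in (8) over $u\in\mathcal C$ with $\|u\|\le r$ and over nested subspaces of these dimensions. It is attained, is semialgebraic in $r$, and is at most $\beta^{-c}$ at $r=t$. By (F1) it is zero for some $r$. From now on, $u,W,W'$ denote an exact solution of (8).

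**Step 3: counting dimensions.** Define

- $K=\{k:(0,k)\in W\}$ and $K'=\{k:(0,k)\in W'\}$;
- $W_0=\{(\alpha,k)\in W:k\in K'\}$;
- $V'$ and $V_0$, the projections of $W'$ and $W_0$ onto the $\alpha$ coordinates.

Put $m=\dim Z$ and $d=\dim V_0$. By (G2), $Z\cap\ker\varphi$ has dimension $m-\iota$. The space $W_0$ is the kernel of the natural map $W\to(Z\cap\ker\varphi)/K'$, and it has dimension $d+\dim K$. Hence
$$\dim W\le m-\iota-\dim K'+d+\dim K,\qquad\dim W'=\dim V'+\dim K'.$$
By (G1) the ambient dimension is $|J|+N+m$. Therefore
$$\operatorname{codim}W+\operatorname{codim}W'\ge2N+2|J|+\dim(Z/K)-\dim V'-d+\iota.\tag{9}$$

The equation $Q_u(W,W')=0$ gives $A(\alpha'\odot k)=0$ for $\alpha'\in V'$ and $k\in K$. It also gives $A(\alpha\odot k')=0$ for $(\alpha,k)\in W$ and $k'\in K'$. Applying it to two elements of $W_0$, we obtain
$$A(\alpha\alpha'\odot u)=0\qquad\text{for all }\alpha,\alpha'\in V_0.$$
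For $\alpha'\in V_0$ of maximal support, the map $\alpha\mapsto\alpha\alpha'$ is injective on $V_0$. So the vectors $A(e_j\odot u)$, $j\in J$, span a space of dimension at most $|J|-d$.

Their sum is $y-b\mathbf 1$. By Carathéodory's theorem for cones, this sum is a non-negative combination of $|J|-d$ of them. Thus $y$ is still realised after deleting $d$ units from the cell.

In the smaller cell, intersect $Z$ and $K$ with the remaining coordinates, and project $V'$ onto the remaining units. Then $\dim(Z/K)$ does not increase, and $\dim V'$ falls by at most $d$. Lemma 5 gives
$$2\lambda\le2N+2|J|+\dim(Z/K)-\dim V'-d.$$
The left side of (9) is therefore at least $2\lambda+\iota$, which contradicts (7). ∎

### B.3 Completing the Proof

Each $z_j(x_n)$ is Gaussian. By Lemma 6, its mean is at least $c\sqrt t$ standard deviations from zero. Hence the pattern is $S$ throughout $B=\{\|\xi\|\le c\sqrt t\}$, and $\operatorname{Var}[z_j(x_n)]\le CR/t$. The variance bound extends to $\mathcal H$ by convexity. This proves (3) for every unit with $\operatorname{Var}[v_j]\le R^2/t$.

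Now suppose $\operatorname{Var}[v_j]>R^2/t$. Conditioning on $v_j=0$ moves the mean by at most $C\sqrt{t/R}$ in $\|\cdot\|_\Sigma$. After its covariance is divided by $t$, the conditioned law leaves $B$ with probability at most $e^{-ct^2}$. On $B$ we have $\ell=\sum_np_n^2\le CRt^2/\beta$, by the first inequality of (5) with $\pi\ge c$.

Lemma 4 therefore applies with $G=t^3$, and the bias of unit $j$ has conditional variance at least $t^{-C}$. If some $S_{nj}=1$, this gives $\mathbb Ep_n^2\ge t^{-C}\mathbb Ev_j^2$, contradicting (5).

So on $B$ the unit is inactive at every input, and hence on all of $\mathcal H$. Since $\Pr(B^c)\le\beta^{-c}$, the Cauchy–Schwarz inequality gives (3). ∎

## Appendix C: Proof of Theorem 2

Let $h_k(x)\ge0$ be the first-layer outputs, and set $h_0=1$. Write $z_j=\sum_kw_{jk}h_k$ with $w_{jk}\sim\mathcal N(\mu_{jk},\sigma_{jk}^2)$. Given the first layer, the $z_j(x)$ are independent Gaussians with means and variances
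$$m_j(x)=\sum_k\mu_{jk}h_k(x),\qquad s_j(x)^2=\sum_k\sigma_{jk}^2h_k(x)^2.$$
In both families the output layer is independent of the hidden layers.

**Step 1: if $\operatorname{Var}[v_j]\ge1/t$, then $\psi(\mu_{jk})^2\le CR^2/t$ for every $k$.**

The function $s\mapsto\mathbb E[\ell\mid v_j=s]$ is a non-negative quadratic. By equivalence of norms on quadratics,
$$\mathbb E[\ell\mid v_j=0]\le C\Big(1+\frac{(\mathbb Ev_j)^2}{\operatorname{Var}[v_j]}\Big)\mathbb E\ell\le t^2/\beta.$$
The conditional mean of $\theta$ also has norm at most $t^2$. Lemma 4 gives $\sigma_{j0}\ge t^{-C}$.

Suppose $z_j(x_n)>0$ at a point with $\|\xi\|^2\le2t$. A move of $\|\cdot\|_\Sigma$-length $1/t$ in the output layer makes $|v_j|\ge t^{-3/2}$. Increasing the bias $w_{j0}$ by $\sigma_{j0}/t$ then changes $f(x_n)$ by at least $t^{-C}$. One of these two points has a residual of size at least $t^{-C}$. By Lemma 3, there is thus a constant $C_1$ such that unit $j$ is inactive at every input on
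$$B=\{\|\xi\|^2\le2t-C_1R\}.$$

Obtain $\mu'$ from $\mu$ by replacing every positive $\mu_{jk}$ of this unit by zero. This can only decrease $z_j$. Hence $\mu'+\Sigma^{1/2}\xi$ and $\mu+\Sigma^{1/2}\xi$ give the same outputs on the data for all $\xi\in B$.

Let $q'=\mathcal N(\mu',(1-\varepsilon)\Sigma)$ with $\varepsilon=C_2R/t$. The density of $\mathcal N(0,(1-\varepsilon)I)$ is at most $(1-\varepsilon)^{-P/2}$ times the standard Gaussian density. Since $\ell$ grows polynomially, the complement of $B$ contributes at most
$$t^C\exp\Big(-\frac{2t-C_1R}{2(1-\varepsilon)}\Big)\le\frac1{t\beta}$$
to $\mathbb E_{q'}\ell$, once $C_2$ is large. Consequently
$$0\le F(q')-F(q)\le C\varepsilon(1+\beta\mathbb E\ell)+\frac1t-c\sum_k\psi(\mu_{jk})^2.$$
The claim follows from Lemma 2(b).

**Step 2: if $\mathbb Ev_j^2\ge1/t$, then $\mathbb Es_j(x)^2\le R^C/t$ on $\mathcal H$.**

For $z\sim\mathcal N(m,s^2)$, comparing the events $\{z\le\psi(m)\}$ and $\{z\ge\psi(m)+s\}$ gives $\operatorname{Var}[\psi(z)]\ge cs^2e^{-m^2/s^2}$. Conditioning on the first and output layers, we obtain at each input $x_n$
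$$CR/\beta\ge\operatorname{Var}[f(x_n)]\ge ct^{-1}\,\mathbb E\big[s_j^2e^{-m_j^2/s_j^2}\big].$$
So the event $\{s_j^2\ge2(1+m_j^2)/t\}$ has probability at most $t^C\beta^{-1/2}$. The moment bounds and Cauchy–Schwarz give $\mathbb Es_j(x_n)^2\le R^C/t$. Each $h_k(x)^2$ is convex in $x$, as observed in [1, 2], so the bound extends to $\mathcal H$.

**Step 3: every first-layer parameter has variance at most $R^2/t$.**

Suppose this fails for a parameter of unit $k$. No input has a zero coordinate, so at each input the unit's pre-activation has variance at least $cR^2/t$. Its second moment is at most $CR$. Its density on $[-1,1]$ is therefore at least $\pi=e^{-Ct/R}=\beta^{-o(1)}$.

Let a superscript $0$ denote the network with unit $k$ deleted. On the event $h_k(x_n)=0$ we have $f(x_n)=f^0(x_n)$, and this event is independent of $f^0$. Hence $\mathbb E\ell^0\le\mathbb E\ell/\pi$. Lemma 4 with $G=t/\pi$ gives $\sigma_{jk}\ge\beta^{-o(1)}$ for every $j$.

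The targets are not all equal, and $\mathbb Ef^0(x_n)\to y_n$. So some $j,n$ satisfy $|\mathbb Ev_j|\,\mathbb E\psi(z_j^0(x_n))\ge c$. The moment bounds and the Paley–Zygmund inequality give
$$|\mathbb Ev_j|\ge R^{-C},\qquad\Pr\big(z_j^0(x_n)\ge R^{-C}\big)\ge R^{-C}.$$
Independently, $h_k(x_n)\in[1/t,2/t]$ with probability at least $\pi/t$.

On both events, $z_j(x_n)$ stays positive as $w_{jk}$ ranges over $[\mu_{jk}-\sigma_{jk},\mu_{jk}+\sigma_{jk}]$. On that interval, $f(x_n)$ is affine in $w_{jk}$ with slope $v_jh_k(x_n)$. Its variance given all other parameters is thus at least $cv_j^2\sigma_{jk}^2/t^2$. It follows that $\operatorname{Var}[f(x_n)]\ge\beta^{-o(1)}$, contradicting Lemma 2(b).

**Step 4: proof of (3).** If $\mathbb Ev_j^2<1/t$, then (3) follows from the moment bounds. If $\operatorname{Var}[v_j]\ge1/t$, Steps 1 and 2 give $\mathbb E\psi(z_j(x))^2\le R^C/t$, which implies (3).

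In the remaining case, $\operatorname{Var}[v_j]<1/t\le\mathbb Ev_j^2$. Steps 2 and 3 give
$$\operatorname{Var}[z_j(x)]=\mathbb Es_j(x)^2+\sum_k\mu_{jk}^2\operatorname{Var}[h_k(x)]\le R^C/t.$$
Since $\psi$ is 1-Lipschitz and $v_j$ is independent of $z_j$, (3) holds here too. ∎

## Appendix D: Proof of Theorem 3

### D.1 Counting Loose Parameters

In both examples $f=b+v\psi(z)$, where $z$ has bias $b'$, and both target values occur. Put $\rho=2+(\mathbb E\|\theta\|^2)^{1/2}$ and $\mathcal E=\beta\mathbb E\ell$. Gaussian integration by parts and Cauchy–Schwarz give
$$\operatorname{Var}[f(x)]\ge\sigma_p^2\big(\mathbb E\,\partial_{\theta_p}f(x)\big)^2.\tag{10}$$

At some input, $|\mu_v|\,\mathbb E\psi(z)\ge1/2$. There $|\mu_v|$, $\mathbb E\psi(z)$ and $\Pr(z>0)$ are all at least $\rho^{-C}$. By (10), the parameters $b,v,b'$ have standard deviation at most $\rho^C\sqrt{\mathcal E/\beta}$.

By Lemma 3, all residuals are at most $\beta^{-c}$ on the box
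$$\mathcal B=\{\theta:|\theta_p-\mu_p|\le\sigma_p\sqrt{t/P}\text{ for all }p\}.$$
Fix a large constant $\kappa$. Call a parameter *loose* if its side of $\mathcal B$ contains $[-\rho^\kappa,\rho^\kappa]$. Every other parameter has $\sigma_p\le\rho^C/\sqrt t$. When we vary parameters within $\mathcal B$ below, the rest stay at their means.

Suppose at most $k$ parameters are loose and
$$F(q)\le\tfrac32t+\tfrac12(P-3-k)\log t+C.\tag{11}$$
Among the parameters other than $b,v,b'$, bound the $k$ largest $\sigma_p$ by $\rho$ and the rest by $\rho^C/\sqrt t$. Write $\bar\sigma_p$ for all the upper bounds obtained. Comparing (1) with (11) gives
$$\big(\tfrac12\mathcal E-\tfrac32\log\mathcal E\big)+\big(c\rho^2-C\log\rho\big)+\sum_p\log(\bar\sigma_p/\sigma_p)\le C.$$
Every term is bounded below, so every term is bounded above. We conclude:

> **(★)** $\rho\le C$. Apart from $b,v,b'$, exactly $k$ parameters have $\sigma_p\asymp1$, and the others have $\sigma_p\asymp t^{-1/2}$.

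### D.2 Two Hidden Layers

Take the data $(1,1)$ and $(2,0)$, and write $z=b'+a\psi(ux+d)$, so $P=6$. Centre a Gaussian at the network $\psi(1-4\psi(x-\frac32))$. Give $b,v,b'$ variance $1/\beta$ and the other parameters variance $c/t$. For small $c$, the outputs are $b+vb'$ and $b$ outside an event of probability $\beta^{-4}$. This proves (11) with $k=0$.

If any of $a,u,d$ were loose, it could remove the first-layer unit's contribution at either input. The constant $\mu_b+\mu_v\psi(\mu_{b'})$ would then fit both targets within $\beta^{-c}$, which is impossible. So (★) holds with $k=0$.

Since $\partial_xf=u\,\partial_df$, we have $\int_1^2\mathbb E[u\,\partial_df(x)]\,dx\to-1$. As $\rho\le C$ and $\sigma_u\to0$, some $x\in[1,2]$ has $|\mathbb E\,\partial_df(x)|\ge c$. By (10), $\operatorname{Var}[f(x)]\ge c/t$. This proves part 1.

### D.3 Three Hidden Layers

Take as inputs a sufficiently fine grid in $[1,3]^2$ with no coordinate equal to $2$. The target is $1$ if both coordinates are below $2$, and $0$ otherwise. Write $h_1,h_2$ for the first-layer outputs, and
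$$g_j=\psi(w_{j1}h_1+w_{j2}h_2+d_j),\qquad z=b'+a_1g_1+a_2g_2.$$
Here $P=17$.

**Both first-layer units are needed.** A network with one of them deleted is a function of one linear projection of $x$, with at most three monotone pieces. For any direction, one of the two unit segments separating the classes projects onto an interval of length at least $1/\sqrt2$. A fine grid has five points near that segment whose projections are strictly ordered and whose targets are $1,0,1,0,1$. Fitting these within $1/3$ requires four monotone pieces.

**The bound (11) holds with $k=2$.** Centre a Gaussian at
$$h_i=\psi(x^{(i)}-2),\quad g_1=\psi(Mh_1+Mh_2-1),\quad g_2=\psi(0h_1+0h_2-1),\quad f=\psi(1-g_1-g_2).$$
Choose $M$ so that $g_1\ge2$ wherever the target is $0$. This network fits the data.

Give $w_{21},w_{22}$ variance $1$, give $b,v,b'$ variance $1/\beta$, and give the other twelve parameters variance $c/t$. Outside an event of probability $\beta^{-4}$, the outputs on the two classes are $b+vb'$ and $b$, whatever the values of $w_{21}$ and $w_{22}$. This proves (11).

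**At most two parameters are loose.** Choose an input $x_*$ whose target differs from $\mu_b$ by at least $1/2$.

1. No first-layer parameter is loose. It could switch its unit off at each input in turn, so the mean network would fit the data without that unit.
2. No $d_j$ is loose. We have $z(x_*)>0$ at every point of $\mathcal B$ where $b$ is at its mean. Setting $d_j=\rho^\kappa$ makes $g_j(x_*)\ge1$, and varying $a_j$ then shows $\sigma_{a_j}\le\beta^{-c}$. This gives $F(q)\ge(\frac32+c)t-o(t)$, contradicting (11).
3. The parameters $a_j$ and $w_{ji}$ are not both loose. Since unit $i$ is needed, the mean network has $h_i\ge\rho^{-C}$ at some input. Setting both parameters to $\rho^\kappa$ makes $|f|>2$ there.
4. For $j\ne j'$, none of the pairs $(a_j,a_{j'})$, $(a_j,w_{j'i})$ and $(w_{ji},w_{j'i})$ consists of two loose parameters. Setting such a pair to zero disconnects a first-layer unit.

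Any two loose parameters therefore have the form $w_{j_11},w_{j_22}$, and there cannot be three. So (★) holds with $k=2$. The two parameters with $\sigma_p\asymp1$ are loose, and hence have this form.

**Their noise is visible in $\mathcal H$.** Take any sequence of optima with $\beta\to\infty$. Pass to a subsequence on which $j_1,j_2,x_*$ are constant and all means and variances converge. In the limit only $w_{j_11}$ and $w_{j_22}$ are random. The data are fitted almost surely, and by continuity for all values of these two weights. In particular, $v\ne0$ and $z(x_*)>0$ for all these values.

Each $a_{j_i}$ has a negative limit. Otherwise, by (★), $\mathcal B$ would contain points with $a_{j_i}\ge c$ and $w_{j_ii}\ge c\sqrt t$. Their outputs would diverge at an input where $h_i\ge c$.

It follows that $h_1(x_*)=h_2(x_*)=0$. Indeed, if $h_i(x_*)>0$, then sending $w_{j_ii}\to\infty$ would make $z(x_*)$ negative.

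Move along a segment from $x_*$ to an input where $(h_1,h_2)\ne0$. At the last point with $h_1=h_2=0$, we still have $z=z(x_*)>0$. Just beyond it lies a point $x\in\mathcal H$ where some $h_i(x)>0$, and where $z(x)>0$ at the mean weights.

Thus $f(x)\ne b$ at the mean weights, while $f(x)=b$ for large $w_{j_ii}$. So $f(x)$ is a non-constant continuous function of two non-degenerate Gaussians, and it has positive variance. Predictive variance is continuous in the means and standard deviations. Since the sequence was arbitrary, part 2 follows. ∎

## Appendix E: Proofs of Lemmas 1–4

**Proof of Lemma 1.** For large $r$, the function $\operatorname{vol}$ is finite, and it is positive by realisability. It is semialgebraic by (F1). So it satisfies a non-trivial equation $\sum_ip_i(\eta,r)\operatorname{vol}^i=0$ and is continuous off the zeros of a non-zero polynomial $g$.

Let $\Omega=\{r\ge r_0,\ 0<\eta\le r^{-C_0}\}$ with $r_0,C_0$ large. On $\Omega$, each of $g$ and the non-zero $p_i$ is comparable in size to a single monomial: the one of highest degree in $r$ among those of lowest degree in $\eta$. In particular $\operatorname{vol}$ is continuous on $\Omega$.

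At each point, the two largest terms of the equation are comparable. Hence $\operatorname{vol}\asymp\eta^{\lambda'}r^{\kappa'}$ for one of finitely many pairs $(\lambda',\kappa')$. The ratio $\log\operatorname{vol}/\log\eta$ is then within $C/C_0$ of $\lambda'$, with $C$ independent of $C_0$.

Increase $C_0$ until these intervals are disjoint for distinct $\lambda'$. Since $\Omega$ is connected, a single exponent $\lambda$ applies throughout. It is non-negative because $\operatorname{vol}\le r^{2P}$. ∎

**Proof of Lemma 2.** (a) The standard Gaussian density is bounded below on the unit ball. By Markov's inequality, the set
$$\{\xi:\|\xi\|\le1,\ \ell(\mu'+\Sigma'^{1/2}\xi)\le CG/\beta\}$$
occupies at least half of that ball. It is described by boundedly many polynomials of bounded degree. Its boundary lies in the zero set of the product of those that are not identically zero. By (F2) it contains a ball of radius $c$. Hence $c^{2P}\det\Sigma'\le\operatorname{vol}(CG/\beta,2G)$, and Lemma 1 applies.

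(b) For a fixed large $r$, Lemma 1 gives an ellipsoid in $\{\ell\le1/\beta,\ \|\theta\|\le r\}$ with determinant at least $c\beta^{-\lambda}$. Divide its covariance by $Ct$. The resulting Gaussian leaves the ellipsoid with probability at most $\beta^{-4}$, so its expected loss is at most $C/\beta$. Therefore
$$F(q)\le\lambda t/2+CR.\tag{12}$$
The last two terms of (1) sum to at least $c\mathbb E\|\theta\|^2-C$. So (a) applies to $q$ with $G=Ct$, giving $-\frac12\log\det\Sigma\ge\lambda t/2-CR$. Comparing (1) with (12) proves both assertions. ∎

**Proof of Lemma 3.** On $\{\|\xi\|^2\le4t\}$, each residual is $t^C$-Lipschitz in $\xi$. The given residual therefore has size at least $a/2$ on a ball of radius $at^{-C}\le1/t$. Integrating over this ball gives
$$CR/\beta\ge\mathbb E\ell\ge t^{-C}a^{P+2}e^{-\|\xi\|^2/2}.$$
Taking logarithms proves the lemma. ∎

**Proof of Lemma 4.** Partition the parameters into the unit's outgoing weights $O$, its incoming weights and bias $I$, and the rest $U$. Then
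$$\det\Sigma=\det\Sigma_O\,\det\Sigma_{U\mid O}\,\det\Sigma_{I\mid U,O}.$$
Define $q'\in\mathcal Q$ by giving $U$ its law under $q_0$. Independently, give the outgoing weights law $\mathcal N(0,1)$, the incoming weights law $\mathcal N(0,G^{-C_0})$, and the bias law $\mathcal N(-1,G^{-C_0})$.

Outside an event of probability $e^{-cG^2}$, the standardised parameter vector of $q'$ has norm at most $G$. The unit's inputs on the data are then at most $G^C$, with $C$ independent of $C_0$. For large $C_0$, the unit is therefore inactive at every training input. Since $G\ge t$, this gives $\beta\mathbb E_{q'}\ell\le G+1$.

By both parts of Lemma 2,
$$G^{-C}\det\Sigma_{U\mid O}\le\det\Sigma'\le G^C\det\Sigma.$$
Hence $\det\Sigma_O\det\Sigma_{I\mid U,O}\ge G^{-C}$. All eigenvalues of these two matrices are at most $G$, so all are at least $G^{-C}$. This gives both variance bounds. ∎

## Appendix F: Exact Inference and Repeated Observations

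**Proof of Proposition 1.** Fix an unobserved $x$, and choose a projection that separates $x_1,\dots,x_N,x$. Place $N$ ReLU kinks between consecutive projected points, and let later layers copy these features. Together with the constant feature, they form an invertible triangular matrix. This proves realisability. It also gives a non-empty open set $\mathcal U$ of hidden parameters on which the $N+1$ feature vectors are linearly independent.

Given the hidden parameters, the model is Bayesian linear regression. Let $L_\beta(y)$ be its marginal density and $V_\beta$ its posterior variance at $x$. On $\mathcal U$, both converge to positive limits. By the law of total variance,
$$\operatorname{Var}[f(x)\mid y]\ge\frac{\mathbb E_{\rm prior}[L_\beta(y)V_\beta]}{\mathbb E_{\rm prior}[L_\beta(y)]}.$$
The numerator has a positive lower limit by Fatou's lemma.

The denominator is the prior law of $(f(x_n))_n$ convolved with a Gaussian kernel. It is bounded, uniformly in $\beta$, by the Hardy–Littlewood maximal function of that law. This function is finite outside a Lebesgue-null set that does not depend on $x$. ∎

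**Proof of Remark 1.** Suppose each $y_n$ is observed $m$ times with independent $\mathcal N(0,s^2)$ noise. The objective is (1) with $\beta=m/s^2$ and with $\ell$ replaced by the loss $\bar\ell$ for the sample means $\bar y$. Almost surely, the law of the iterated logarithm gives $\beta\|\bar y-y\|^2=O(R)$. Hence
$$\bar\ell\le2\ell+CR/\beta\qquad\text{and}\qquad\ell\le2\bar\ell+CR/\beta.$$
The proof of Lemma 2(b) therefore gives the same bounds for both losses. The only other use of optimality in Theorems 1 and 2 is the comparison in Step 1 of Appendix C, which applies unchanged to $\bar\ell$. ∎
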